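\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
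\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Testing the Solvability of Estimated Linear Systems\\ at the Estimation Rate in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We test whether $p$ linear equalities and inequalities in $d$ unknowns have a solution in a known polyhedron, when the coefficients are means estimated from $N$ i.i.d.\ observations. The spectral distance from the coefficients to the solvable systems is NP-hard to approximate within any constant factor. We nevertheless construct a randomized polynomial-time test that, for data with known sub-Gaussian parameter $\sigma$, detects every system at distance $C\sigma\sqrt{(p+d)/N}$. Given only a variance bound, the test controls size in finite samples. It needs no rank condition, no bound on a Hoffman constant and no bound on the solutions, and it is defined once $N$ exceeds a multiple of $\log(p+d)$. In the Gaussian model its separation rate is minimax optimal up to a constant in two regimes: inequalities with $p\ge 2(d+1)$ proportional to $d$, and equalities in $d\ge p^3$ nonnegative unknowns, where the same test attains $\sigma\sqrt{p\log d/N}$. The test repeatedly corrects the sampling error of a Farkas certificate. A cross-fitting inequality allows all rounds of correction to share the same data.
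\end{abstract}

\section{Introduction}

In partially identified models, a candidate parameter value is often compatible with the data exactly when a certain linear system has a solution. Inference then reduces to testing
\begin{equation}\label{eqH}
H_0:Q\in\cQ_0\quad\text{versus}\quad H_1:Q\in\cQ\setminus\cQ_0,
\end{equation}
where
\[
\cQ_0=\{Q\in\cQ\mid A(Q)\eta-b(Q)\in\cC\text{ for some }\eta\in\cP\}.
\]
The coefficients $A(Q)\in\R^{p\times d}$ and $b(Q)\in\R^p$ are estimated. The cone $\cC=\R_+^{p_1}\times\{0\}^{p-p_1}$ records which rows are inequalities and which are equalities. The nonempty polyhedron $\cP=\{\eta\mid H\eta\ge h\}$ collects the known restrictions, and it may be all of $\R^d$. We observe $N$ i.i.d.\ matrices with law $Q$ and mean $M=[A,\,-b]$.

\citet{GM} give a bootstrap test of \eqref{eqH}. Its uniform validity is established when the number of estimated coefficients, the Hoffman constant of the system and the norm of its smallest solution are all bounded. They show that without such restrictions some alternatives cannot be detected, and they ask for computationally feasible tests that are valid under weaker conditions. The test of \citet{CSS} relies instead on a stable rank condition. The sample-splitting test of \citet{BPSSTT} is asymptotically valid with growing dimensions, under rank conditions of a different kind. \citet{BM} obtain uniform validity from known bounds on $\eta$, but must solve a nonconvex program in every bootstrap draw. These papers leave a basic question open. If a test has to be valid for \emph{every} solvable system and computable in polynomial time, how much power must it give up?

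There is a natural benchmark that ignores computation. Let $\rho(M)$ be the distance, in spectral norm, from $M$ to the set of solvable systems. This is a distance to feasibility in the sense of \citet{Ren}. With $\sigma$-sub-Gaussian data, the sample mean $\hat M$ lies within $O(\sigma\sqrt{(p+d)/N})$ of $M$. The projection test, which rejects when $\rho(\hat M)$ exceeds this error, is therefore valid for every system and detects distances of the same order. But $\rho$ is NP-hard to approximate within any constant factor (Proposition \ref{propHard}). One might expect tractable tests to need a larger separation.

We show that they do not. We construct a randomized test with the following properties, whenever $N$ exceeds a multiple of $\log(p+d)$.
\begin{enumerate}[i)]
\item \emph{Computation.} It solves $O((p+d)^{4\epsilon})$ convex quadratic programs, for any fixed $\epsilon\in(0,1]$.
\item \emph{Size.} Given a variance bound, it has level $\alpha$ in finite samples for every solvable system. A studentized version needs no variance bound and is valid up to an explicit error under bounded kurtosis (Theorem \ref{thmSize}).
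\item \emph{Power.} For $\sigma$-sub-Gaussian data it detects $\rho(M)\ge C\sigma\sqrt{(p+d)/N}$, for every $\cP$ and $\cC$, with no logarithmic loss (Theorem \ref{thmPower}). When $\cP=\R^d_+$, it also detects $\rho(M)\ge C\sigma\sqrt{p\log(p+d)/N}$ (Corollary \ref{corGen}).
\item \emph{Optimality.} In the Gaussian model no test, however costly, improves these rates by more than a constant in two regimes. The first is inequalities in unrestricted unknowns with $p\ge2(d+1)$ proportional to $d$. The second is equalities in $d\ge p^3$ nonnegative unknowns (Theorem \ref{thmLower}).
\end{enumerate}
The method is not tied to the spectral norm. For any operator norm, a version of the test attains the Gaussian estimation rate in that norm up to a factor $\sqrt{\log(p+d)}$ (Corollary \ref{corNorm}). All of these statements concern rates. The test is conservative by constant factors, and we do not claim the asymptotic exactness that \citet{GM} obtain at suitable boundary points.

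The test uses a consequence of Farkas' lemma: a system with $\rho(M)>0$ implies every linear inequality. We draw an inequality at random and derive it from a pilot estimate of the system. Checking the derivation against other observations leaves a residual. We derive that residual in turn, and continue. Far from the null, the residuals shrink geometrically. Under the null they cannot, because their component along a solution does not decrease except through sampling noise, and this noise is one-dimensional whatever $p$ and $d$ are. About $\log(p+d)$ rounds are needed, so giving each round its own data would lose a logarithmic factor. We instead cross-fit recursively over subsets of folds. The key step is an inequality (Lemma \ref{lemCross}) showing that cross-fitted error vectors are nearly orthogonal in high dimension, however unstable the fitted multipliers are.

Several ingredients have precedents. A random vector whose norm shrinks while its inner product with a solution does not is the idea behind the modified perceptron of \citet{BFKV}. Correcting residuals is classical iterative refinement, and \citet{DMST} use sequentially chosen weights to cancel bias in adaptive regression. Averaging over subsets of the data is in the spirit of the higher-order estimators of \citet{RLTV}. \citet{GGSS} test the feasibility of linear programs under bandit feedback by low-regret learning, measuring separation by the value of a game. \citet{BCG} study separation rates for convex null hypotheses, which arise in \eqref{eqH} when $A$ is known. When $A$ is estimated the null is generally not convex.

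Section \ref{secEx} introduces the distance $\rho$ and gives examples. Section \ref{secTP} describes the test, and Section \ref{secMain} states the results. The proofs are in the appendix.

\subsection{Notation}
Let $p,d\ge1$, $m=d+1$, $q=p+m$ and $[F]=\{1,\dots,F\}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_{\rm F}$ for the Frobenius inner product and norm, $(x)_-$ for the negative part of a vector, and $\avg$ for an arithmetic mean. For a bounded set $X$, put $\rad(X)=\sup_{x\in X}\|x\|$ and $w(X)=E\sup_{x\in X}g^\top x$, where $g$ is standard Gaussian. The dual cone of $\cC$ is $\cC^*=\R_+^{p_1}\times\R^{p-p_1}$. The polar of a cone $K$ is $K^\circ=\{r\mid r^\top y\le0\text{ for all }y\in K\}$.

\section{Motivating examples}\label{secEx}

We homogenize the known restrictions by setting
\[
K=\{(\eta,t)\in\R^m\mid H\eta\ge th,\ t\ge0\}.
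\]
By Lemma \ref{lemDist},
\begin{equation}\label{eqrho}
\rho(M)=\min_{y\in K,\ \|y\|=1}\dist(My,\cC)=\inf_{\eta\in\cP}\frac{\dist(A\eta-b,\cC)}{\sqrt{1+\|\eta\|^2}} .
\end{equation}
The set $\{\rho=0\}$ is the closure of the set of solvable systems, which \citet{BPSSTT} also characterize.

\begin{example}[Moment inequalities]\label{exMI}
Moment inequalities that are linear in an unrestricted nuisance parameter have $\cC=\R^p_+$ and $\cP=\R^d$. By \eqref{eqrho}, an unsolvable system has $\rho(M)=0$ if and only if $A\eta\ge0$ for some $\eta\ne0$. These are the alternatives that \citet{GM} prove to be undetectable in the Gaussian model. Theorem \ref{thmPower} shows that our test is consistent against all the others.
\end{example}

\begin{example}[A union hypothesis]
The hypothesis that $\mu_1\ge0$ or $\mu_2\ge0$ says that $\mu^\top\eta\ge0$ for some $\eta$ in the unit simplex. \citet{GM} show that the stable rank condition fails at $\mu=0$, and that the Hoffman constant is unbounded nearby. Here $\rho=\min\{(\mu_1)_-,(\mu_2)_-\}/\sqrt2$, and our results hold uniformly over $\mu\in\R^2$.
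\end{example}

\begin{example}[Many nonnegative unknowns]\label{exWide}
In mixture models and discrete instrumental variable models, $\eta\ge0$ may have far more components than there are estimated equations. \citet{FSST} study such systems with known $A$, and \citet{BPSSTT} with estimated $A$. Here $\cC=\{0\}$ and $\cP=\R^d_+$, so $\rho(M)$ is the smallest singular value of $M$ over the nonnegative orthant. The number of unknowns will enter our rate only through its logarithm.
\end{example}

\section{Testing procedures}\label{secTP}

The data are i.i.d.\ $p\times m$ matrices $W_1,\dots,W_N$ with mean $M$. Fix $\epsilon\in(0,1]$ and set
\[
T=\lceil\epsilon\log_2q\rceil,\qquad F=4T,\qquad n=\lfloor N/(2F)\rfloor .
\]
\emph{We assume throughout that $N\ge4F$.} Form $F$ disjoint folds of $n$ observations. The remaining observations, at least $N/2$ of them, form the pilot sample, with mean $\hat M_0=[\hat A_0,\,-\hat b_0]$. For nonempty $B\subseteq[F]$, let $\hat M_B$ be the mean over the folds in $B$.

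\subsection{Certificates}

Fix a norm $|\cdot|$ on $\R^p$ whose unit ball $\cU$ has $\rad(\cU)=1$. The default is the Euclidean norm. The certificate of a vector $r\in\R^m$ is
\begin{equation}\label{eqcert}
\hat\lambda(r)\in\argmin\{|\lambda|\ :\ \lambda\in\cC^*,\ r+\hat M_0^\top\lambda\in K^\circ\},
\end{equation}
with ties broken by a fixed measurable rule. Writing $r=(r_\eta,r_t)$, the last constraint says that
\[
\hat A_0^\top\lambda+H^\top\mu=-r_\eta\quad\text{and}\quad\hat b_0^\top\lambda+h^\top\mu\ge r_t\qquad\text{for some }\mu\ge0 .
\]
The choice $r=(0,1)$ gives the usual Farkas certificate. Problem \eqref{eqcert} is a convex quadratic program for the Euclidean norm, and a linear program for the $\ell_1$ norm.

\subsection{Cross-fitted refinement}

Define block sizes $\ell_k=\lceil T/2^k\rceil$ for $k\in[T]$. Set $s_T=F$ and $s_{k-1}=s_k-\ell_k$. Since $\sum_k\ell_k\le2T$ and $n\ge N/(4F)$,
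\begin{equation}\label{eqsizes}
s_k\ge F/2,\qquad Fn\ge N/4,\qquad\ell_kn\ge N/2^{k+4}.
\end{equation}
A \emph{run} started at $g\in\R^m$ assigns a residual $r_S$ to each $S\subseteq[F]$ with $|S|\in\{s_0,\dots,s_T\}$, and a multiplier $\lambda_S=\hat\lambda(r_S)$ to each such $S\ne[F]$. If $|S|=s_0$, then $r_S=g$. If $|S|=s_k$ with $k\ge1$, then
\begin{equation}\label{eqrec}
r_S=\avg_{B\subseteq S,\ |B|=\ell_k}(\hat M_B-\hat M_0)^\top\lambda_{S\setminus B}.
\end{equation}
If a program \eqref{eqcert} is infeasible, we set its multiplier to zero and say that the run \emph{fails}. By induction, $r_S$ and $\lambda_S$ depend only on $g$, the pilot sample and the folds in $S$.

Let $\cE_k$ be the set of pairs $(R,B)$ of disjoint subsets of $[F]$ with $|R|=s_{k-1}$ and $|B|=\ell_k$. Given a variance bound $\sigma^2>0$, put $\omega(R,B)=\sigma^2\|\lambda_R\|^2$ and
\begin{equation}\label{eqD}
V_k=\avg_{(R,B)\in\cE_k}\frac{\omega(R,B)}{\ell_kn},\qquad D(g)=\Bigl(\|r_{[F]}\|^2+\sum_{k=1}^T2^kV_k\Bigr)^{1/2}.
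\end{equation}
Set $D(g)=\infty$ if the run fails. We draw $g\sim\mathcal N(0,I_m)$ independently of the data and reject $H_0$ at level $\alpha\in(0,1)$ if and only if
\begin{equation}\label{eqpval}
\hat\pi:=3\max\{D(g),D(-g)\}\le\alpha .
\end{equation}

The two runs solve at most $2^{F+1}\le32q^{4\epsilon}$ programs, and each run involves at most $3^F\le81q^{7\epsilon}$ pairs $(R,B)$. With the Euclidean or the $\ell_1$ norm, the test thus runs in polynomial time.\footnote{We take the draw of $g$ as given. For rational inputs, $\lambda_S$ is the image of $r_S$ under a rational matrix of polynomial size, determined by the active constraints. A run uses at most $2^F$ such matrices, so bit lengths remain polynomial.}

\subsection{Studentization}

When no variance bound is available, split the observations in the folds $B$ into $J=\lfloor\ell_kn/2\rfloor$ disjoint pairs $(i,i')$ and let
\[
\hat\Sigma(R,B)=\frac1{2J}\sum_{(i,i')}(W_i-W_{i'})^\top\lambda_R\lambda_R^\top(W_i-W_{i'}).
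\]
The studentized statistic $\hat\pi^{\rm st}$ is given by \eqref{eqD} and \eqref{eqpval} with $\omega(R,B)=2\|\hat\Sigma(R,B)\|$.

\section{Uniform validity and power}\label{secMain}

Probabilities below are taken over the data and $g$. The assumptions concern only the noise $W-M$, whose entries may be dependent or degenerate.

\begin{assumption}\label{assVar}
$\Var\langle U,W\rangle\le\sigma^2\|U\|_{\rm F}^2$ for all $U\in\R^{p\times m}$.
\end{assumption}

\begin{assumption}\label{assSG}
$E\exp\langle U,W-M\rangle\le\exp(\sigma^2\|U\|_{\rm F}^2/2)$ for all $U\in\R^{p\times m}$.
\end{assumption}

\begin{assumption}\label{assKurt}
$W$ has finite second moments, and for some $\kappa\ge1$ we have $E(\lambda^\top(W-M)y)^4\le\kappa\Var(\lambda^\top Wy)^2$ for all $\lambda$ and $y$.
\end{assumption}

Assumption \ref{assSG} implies Assumption \ref{assVar}. In statements about $\hat\pi$, the test is computed with the $\sigma$ of the assumption in force.

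\subsection{Size}

\begin{theorem}\label{thmSize}
Suppose that $\rho(M)=0$, as is the case under $H_0$. For every norm $|\cdot|$ and every $\alpha\in(0,1)$:
\begin{enumerate}[i)]
\item Under Assumption \ref{assVar}, $P(\hat\pi\le\alpha)\le\alpha$.
\item Under Assumption \ref{assKurt}, $P(\hat\pi^{\rm st}\le\alpha)\le\alpha+3^F\exp(-n/(48\kappa))$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part i) uses Assumption \ref{assVar} only for $U$ of rank one. The error in part ii) vanishes when $\kappa\log^2q=o(N)$. If the system depends on a parameter of interest, inverting the test gives a confidence set that covers each point of the identified set with the corresponding probability.
\end{remark}

\subsection{Power}

The next theorem is our main result.

\begin{theorem}\label{thmPower}
Let $|\cdot|$ be the Euclidean norm and let $\alpha,\beta\in(0,1)$. There is a constant $C$, depending only on $(\alpha,\beta,\epsilon)$, such that the following hold for all $p$, $d$, $\cC$, $\cP$ and $N\ge4F$.
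\begin{enumerate}[i)]
\item Under Assumption \ref{assVar}, $P(\hat\pi\le\alpha)\ge1-\beta$ whenever
\[
\rho(M)\ge C\Bigl(E\|\hat M_0-M\|+\sigma\sqrt{q/N}\Bigr).
\]
\item Under Assumption \ref{assSG}, $P(\hat\pi\le\alpha)\ge1-\beta$ whenever
\[
\rho(M)\ge C\sigma\sqrt{(p+d)/N}.
\]
If $d<N$, the same conclusion holds for $\hat\pi^{\rm st}$.
\end{enumerate}
\end{theorem}

The test also adapts to the geometry of the system. Let $|\cdot|_*$ be the dual norm of $|\cdot|$, and define
\[
\nu(z)=\max_{\lambda\in\cC^*\cap\,\cU}(-\lambda^\top z)=\min_{c\in\cC}|z-c|_*,\qquad\cB(M)=\{y\in K\mid\nu(My)\le1\}.
\]
The two expressions for $\nu$ agree by the minimax theorem. The convex set $\cB(M)$ consists of the approximate solutions of the homogenized system. It is bounded exactly when $\rho(M)>0$.

\begin{theorem}\label{thmWidth}
Let $\alpha,\beta\in(0,1)$, and suppose that Assumption \ref{assSG} holds and $\rho(M)>0$. There is a constant $c>0$, depending only on $(\alpha,\beta,\epsilon)$, such that for every norm $|\cdot|$ we have $P(\hat\pi\le\alpha)\ge1-\beta$ whenever
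\begin{equation}\label{eqwidth}
\sqrt{\log q}\;w(\cU)\rad(\cB(M))+w(\cB(M))\le c\sqrt N/\sigma .
\end{equation}
\end{theorem}

In the following two corollaries, Assumption \ref{assSG} is maintained and $C$ depends only on $(\alpha,\beta,\epsilon)$.

\begin{corollary}\label{corGen}
Let $|\cdot|$ be the Euclidean norm, and suppose that the cone $K$ is generated by $L$ vectors. Then $P(\hat\pi\le\alpha)\ge1-\beta$ whenever $\rho(M)\ge C\sigma\sqrt{p\log(qL)/N}$.
\end{corollary}

In Example \ref{exWide} we have $L=d+1$. The test does not need to know the generators.

For the unit ball $\cV$ of a norm on $\R^m$, let $\|\Delta\|_{\cU,\cV}=\max\{\lambda^\top\Delta y\mid\lambda\in\cU,\ y\in\cV\}$. Let $\rho_{\cU,\cV}(M)$ be the distance from $M$ to the solvable systems in this operator norm.

\begin{corollary}\label{corNorm}
Let $G$ be a $p\times m$ matrix of independent standard Gaussians. Then $P(\hat\pi\le\alpha)\ge1-\beta$ whenever, for some $\cV$,
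\[
\rho_{\cU,\cV}(M)\ge C\sqrt{\log q}\;\frac{\sigma E\|G\|_{\cU,\cV}}{\sqrt N}.
\]
\end{corollary}

The test depends on $\cU$ but not on $\cV$. If both are $\ell_1$ balls, the test solves only linear programs. It then detects every system that cannot be made solvable by changing each coefficient by less than $C\sigma\log q/\sqrt N$.

\subsection{Optimality}

Consider the Gaussian model, in which $M$ is unrestricted and $W-M$ has independent $\mathcal N(0,\sigma^2)$ entries with $\sigma$ known. Let $\rho^*$ be the infimum of the $\delta>0$ for which some test has level $\alpha$ under $H_0$ and power at least $1-\beta$ on $\{\rho(M)\ge\delta\}$. No computational restriction is placed on this test.

\begin{theorem}\label{thmLower}
Let $\alpha,\beta>0$ with $\alpha+\beta<8/9$. There are constants $c,C>0$, depending only on $(\alpha,\beta,\epsilon)$, such that in the Gaussian model:
\begin{enumerate}[i)]
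\item If $\cC=\R^p_+$, $\cP=\R^d$ and $p\ge2(d+1)$, then
\[
\frac{c\,\sigma}{\sqrt N}\max\Bigl\{(pd)^{1/4},\ \frac{\sqrt p}{(\log p)^{3/2}}\Bigr\}\le\rho^*\le C\sigma\sqrt{\frac pN}.
\]
\item If $\cC=\{0\}$, $\cP=\R^d_+$ and $d\ge\max\{p^3,2\}$, then
\[
c\,\sigma\sqrt{\frac{p\log d}N}\le\rho^*\le C\sigma\sqrt{\frac{p\log d}N}.
\]
\end{enumerate}
Both upper bounds are attained by the test \eqref{eqpval} with the Euclidean norm.
\end{theorem}

\begin{remark}
The bounds in part i) match when $p/d$ is bounded. For larger $p/d$ they differ by at most a factor of order $(\log p)^{3/2}$, and we do not determine the exact rate there. The second term in the maximum comes from the lower bound of \citet{BCG} for the orthant.
\end{remark}

\subsection{Comparison to the projection test}

The following consequence of \citet{Bri} explains why the test avoids estimating $\rho$.

\begin{proposition}\label{propHard}
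Let $\cC=\R^p_+$ and $\cP=\R^d$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $\rho(M)$ within a constant factor for all rational $M$.
\end{proposition}

Suppose that a test uses only the fact that $\|\hat M-M\|\le\delta$. To be valid, it must accept whenever $\rho(\hat M)<\delta$. To detect all distances of order $\delta$, it must reject whenever $\rho(\hat M)\ge C\delta$. Bisection over $\delta$ would turn such a test into a constant-factor approximation of $\rho$. Our test escapes this obstacle by using the randomness of the estimation error. Along one fixed solution, and for a multiplier computed from other observations, that error is of order $N^{-1/2}$ in every dimension.

\section{Conclusion}

For sub-Gaussian data, the solvability of an estimated linear system can be tested in polynomial time at the rate at which its coefficient matrix can be estimated, with no regularity condition on the system. In the two Gaussian regimes where our bounds match, the requirement of polynomial time costs at most a constant factor in separation. We have not optimized the constants or studied the test by simulation. We have also treated only coefficients that are means of i.i.d.\ observations, and smooth functions of means would require control of their bias. It would be useful to know whether the same worst-case rate can be combined with exact size at regular boundary points.

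\appendix
\section{Proofs of the main results}

Write $Z_0=\hat M_0-M$, $Z_B=\hat M_B-M$ and $Z_f=Z_{\{f\}}$, so that $Z_B=\avg_{f\in B}Z_f$. For $(R,B)\in\cE_k$, the observations in the folds $B$ are independent of $(g,\lambda_R)$. The symbol $C_0$ denotes an absolute constant that may change between occurrences.

\begin{proof}[\textbf{Proof of Theorem \ref{thmSize}}]
By \eqref{eqrho}, there is a nonrandom unit vector $v\in K$ with $Mv\in\cC$. Of the two runs, consider the one whose starting point has inner product $|v^\top g|$ with $v$. This choice depends only on $g$.

\medskip
\underline{Step 1.} We bound $|v^\top g|$ on the event that the run does not fail. Let $(R,B)\in\cE_k$. The constraints in \eqref{eqcert} give $v^\top r_R+\lambda_R^\top\hat M_0v\le0$ and $\lambda_R^\top Mv\ge0$. Hence
\[
v^\top(\hat M_B-\hat M_0)^\top\lambda_R\ge v^\top r_R+\lambda_R^\top Z_Bv .
\]
If $(R,B)$ is uniform on $\cE_k$, then $R$ and $R\cup B$ are uniform among sets of their sizes, and $B$ is a uniform subset of $R\cup B$ of size $\ell_k$. Averaging and using \eqref{eqrec}, we obtain
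\[
\avg_{|S|=s_k}v^\top r_S\ge\avg_{|R|=s_{k-1}}v^\top r_R+\avg_{\cE_k}\lambda_R^\top Z_Bv .
\]
Summing over $k$ gives
\begin{equation}\label{eqpath}
|v^\top g|\le\|r_{[F]}\|+\sum_{k=1}^T\avg_{\cE_k}|\lambda_R^\top Z_Bv| .
\end{equation}

\medskip
\underline{Step 2.} We treat an infeasible version of the statistic. Let $\omega^\circ(R)$ be the function $\lambda\mapsto\Var(\lambda^\top Wv)$ evaluated at $\lambda_R$. Let $D^\circ$ be the statistic \eqref{eqD} for this run with $\omega^\circ$ in place of $\omega$, again infinite if the run fails. Put
\[
\chi(R,B)=\frac{\lambda_R^\top Z_Bv}{\sqrt{\omega^\circ(R)/(\ell_kn)}},\qquad X^2=1+\sum_{k=1}^T2^{-k}\avg_{\cE_k}\chi(R,B)^2 .
\]
If $\omega^\circ(R)=0$, the numerator vanishes almost surely and we set $\chi(R,B)=0$. By independence, $E[\chi(R,B)^2\mid g]\le1$, so $E[X^2\mid g]\le2$. The Cauchy--Schwarz inequality applied to \eqref{eqpath} gives $|v^\top g|\le D^\circ X$. Let $t=\sqrt2\alpha/3$. By Markov's inequality conditional on $g$, and since $v^\top g\sim\mathcal N(0,1)$,
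\begin{equation}\label{eqoracle}
P(D^\circ\le\alpha/3)\le E\min\Bigl\{1,\frac{t^2}{(v^\top g)^2}\Bigr\}\le\sqrt{\frac2\pi}\int_0^\infty\min\{1,t^2/z^2\}\,dz=\frac{4\alpha}{3\sqrt\pi}\le\alpha .
\end{equation}
Under Assumption \ref{assVar}, $\omega^\circ(R)\le\sigma^2\|\lambda_R\|^2$. Thus $\hat\pi\ge3D^\circ$, which proves part i).

\medskip
\underline{Step 3.} For part ii), fix $(R,B)$, condition on $\lambda_R$, and write $\mu=\omega^\circ(R)$. Then $v^\top\hat\Sigma(R,B)v$ is the mean of $J\ge n/3$ i.i.d.\ nonnegative variables $\xi$ with $E\xi=\mu$ and $E\xi^2\le(\kappa+3)\mu^2/2\le2\kappa\mu^2$. For $u\ge0$ we have $Ee^{-u\xi}\le\exp(-u\mu+u^2E\xi^2/2)$. If $\mu>0$, Chernoff's bound with $u=1/(4\kappa\mu)$ gives
\[
P\bigl(2\|\hat\Sigma(R,B)\|<\mu\mid\lambda_R\bigr)\le\exp(-J/(16\kappa))\le\exp(-n/(48\kappa)).
\]
If $\mu=0$, this event is empty. There are at most $3^F$ pairs. Outside the union of these events we have $\hat\pi^{\rm st}\ge3D^\circ$, and \eqref{eqoracle} completes the proof.
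\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thmPower}}]
Write $\rho=\rho(M)$. Let $\theta\in(0,1/4)$ be a constant, to be chosen in terms of $(\alpha,\beta,\epsilon)$. If $C\ge36/(\theta\beta)$ in part i), then
\begin{equation}\label{eqsmall}
9\sigma\sqrt{q/N}\le\theta\rho/4,
\end{equation}
and Markov's inequality shows that $\|Z_0\|\le\theta\rho/4$ with probability at least $1-\beta/2$. In Steps 1 to 3 we condition on a pilot sample with this property. Expectations are over $g$ and the folds.

\medskip
\underline{Step 1.} We show that all certificates exist and are short. For $y\in K$,
\[
\nu(\hat M_0y)\ge\nu(My)-\|Z_0y\|\ge\rho\|y\|/2 .
\]
Hence $r^\top y\le(2\|r\|/\rho)\,\nu(\hat M_0y)$ for every $r$ and every $y\in K$. By Lemma \ref{lemDual}, no run fails and
\begin{equation}\label{eqshort}
\|\hat\lambda(r)\|\le2\|r\|/\rho\qquad\text{for all }r\in\R^m.
\end{equation}

\medskip
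\underline{Step 2.} We show that $u_k:=\max_{|S|=s_k}(E\|r_S\|^2)^{1/2}$ satisfies
\begin{equation}\label{eqcontract}
u_k\le\theta^k\sqrt m .
\end{equation}
This holds for $k=0$. Assume it for $k-1$ and fix $S$ with $|S|=s_k$. By \eqref{eqrec},
\[
r_S=\avg_BZ_B^\top\lambda_{S\setminus B}-Z_0^\top\avg_B\lambda_{S\setminus B}.
\]
By \eqref{eqshort}, each $\lambda_{S\setminus B}$ has $L^2$ norm at most $2u_{k-1}/\rho$. The second term therefore has $L^2$ norm at most $\theta u_{k-1}/2$.

For the first term let $J=\lfloor s_k/\ell_k\rfloor$. By symmetry, as in the representation of $U$-statistics in \citet{Hoe}, this term is the average of
\begin{equation}\label{eqblocks}
\frac1J\sum_{j=1}^JZ_{B_j}^\top\lambda_{S\setminus B_j}
\end{equation}
over all $J$-tuples of disjoint subsets $B_1,\dots,B_J$ of $S$ of size $\ell_k$. Fix one tuple. We apply Lemma \ref{lemCross} with $\tau^2=\sigma^2/(\ell_kn)$, taking $X_j$ to be the data in $B_j$, and $X_0$ to be $g$ together with the remaining folds. The second moment of the norm of \eqref{eqblocks} is at most
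\[
\frac{\sigma^2(m+J)}{J\ell_kn}\Bigl(\frac{2u_{k-1}}\rho\Bigr)^2\le\frac{80\sigma^2q}N\Bigl(\frac{2u_{k-1}}\rho\Bigr)^2 .
\]
Here we used $J\le F\le4q$, and $J\ell_kn\ge s_kn/2\ge N/16$ from \eqref{eqsizes}. By \eqref{eqsmall} and the triangle inequality, the first term also has $L^2$ norm at most $\theta u_{k-1}/2$. This proves \eqref{eqcontract}.

\medskip
\underline{Step 3.} We bound the statistic. By \eqref{eqsizes}, \eqref{eqshort}, \eqref{eqcontract} and \eqref{eqsmall},
\begin{equation}\label{eqVk}
EV_k\le\frac{2^{k+4}\sigma^2}N\cdot\frac{4m\theta^{2k-2}}{\rho^2}\le2^k\theta^{2k}.
\end{equation}
Since $m\le q\le2^{T/\epsilon}$, it follows that
\[
ED(g)^2\le(2^{1/\epsilon}\theta^2)^T+\sum_{k\ge1}(4\theta^2)^k .
\]
The right side tends to zero with $\theta$, uniformly in $T\ge1$. Choose $\theta$ so that it is at most $\alpha^2\beta/36$. The variable $D(-g)$ has the same law as $D(g)$. Hence the conditional probability that $\hat\pi>\alpha$ is at most $18\,ED(g)^2/\alpha^2\le\beta/2$. This proves part i).

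\medskip
\underline{Step 4.} Under Assumption \ref{assSG}, Lemma \ref{lemSG} gives $E\|Z_0\|\le C_0\sigma\sqrt{q/N}$. So part ii) for $\hat\pi$ follows from part i).

For $\hat\pi^{\rm st}$, only the bound \eqref{eqVk} changes. Now let $J=\lfloor\ell_kn/2\rfloor\ge N/(48\cdot2^k)$. We have $\hat\Sigma(R,B)=Y^\top Y/J$, where $Y$ is the $J\times m$ matrix with rows $\lambda_R^\top(W_i-W_{i'})/\sqrt2$. Given $\lambda_R$ and the pilot sample, $Y$ satisfies the hypothesis of Lemma \ref{lemSG} with $\tau=\sigma\|\lambda_R\|$. As $m\le N$, the conditional mean of $\omega(R,B)$ is at most
\[
C_0\sigma^2\|\lambda_R\|^2(1+m/J)\le C_02^k\sigma^2\|\lambda_R\|^2 .
\]
Thus $ED(g)^2\le(2^{1/\epsilon}\theta^2)^T+C_0\sum_{k\ge1}(8\theta^2)^k$, and we conclude as in Step 3 with a smaller $\theta$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thmWidth}}]
Write $\cB=\cB(M)$ and $\psi(r)=\max_{y\in\cB}r^\top y\ge0$. Let $\theta\in(0,1/4)$ be a constant to be chosen.

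\medskip
\underline{Step 1.} We define an event of high probability. Let
\[
Y_0=\sup_{y\in\cB}|Z_0y|_*,\qquad Y_1=\sup_{y\in\cB}\,\avg_{f\in[F]}|Z_fy|_*,\qquad Y_2=\|Z_0\|+\avg_{f\in[F]}\|Z_f\| .
\]
The $Fp\times m$ matrix $\mathbf Z$ that stacks $Z_1,\dots,Z_F$ satisfies the hypothesis of Lemma \ref{lemSG} with $\tau=\sigma/\sqrt n\le2\sigma\sqrt{F/N}$. The variable $Y_1$ is the supremum of $x^\top\mathbf Zy$ over $x\in F^{-1}\cU^F$ and $y\in\cB$. The set $F^{-1}\cU^F$ has radius $F^{-1/2}$ and width $w(\cU)$. Applying Lemma \ref{lemSG} to $\mathbf Z$, to $Z_0$ and to each $Z_f$, we get
\[
E(Y_0+2Y_1)\le\frac{C_0\sigma}{\sqrt N}\bigl(\sqrt F\,w(\cU)\rad(\cB)+w(\cB)\bigr),\qquad EY_2\le\frac{C_0\sigma q}{\sqrt N}.
\]
Also $E\psi(\pm g)=w(\cB)$ and $F\le C_0\log q$. Let $c$ in \eqref{eqwidth} be small enough in terms of $\theta$ and $\beta$. By Markov's inequality, with probability at least $1-\beta$,
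\begin{equation}\label{eqevent}
Y_0+2Y_1\le\frac\theta2,\qquad\psi(\pm g)\le\frac{\theta\sqrt N}\sigma,\qquad Y_2\le\frac{C_0\sigma q}{\beta\sqrt N}.
\end{equation}

\medskip
\underline{Step 2.} We show that the test rejects on this event. For nonzero $y\in K$ we have $\nu(My)>0$ and $y/\nu(My)\in\cB$. Therefore $\nu(\hat M_0y)\ge(1-Y_0)\nu(My)\ge\nu(My)/2$, and
\[
r^\top y\le\psi(r)\,\nu(My)\le2\psi(r)\,\nu(\hat M_0y).
\]
By Lemma \ref{lemDual}, no run fails and $|\hat\lambda(r)|\le2\psi(r)$ for all $r$.

For either run, let $a_k=\max_{|S|=s_k}|\lambda_S|$. If $|S|=s_k$ with $k\ge1$ and $y\in\cB$, then
\[
y^\top r_S\le a_{k-1}\Bigl(|Z_0y|_*+\avg_{f\in S}|Z_fy|_*\Bigr)\le a_{k-1}(Y_0+2Y_1),
\]
because $|S|\ge F/2$. So $a_k\le\theta a_{k-1}$, and \eqref{eqevent} gives $a_{k-1}\le2\theta^k\sqrt N/\sigma$ for $k\in[T]$. Since $\|\lambda\|\le|\lambda|$, we obtain $V_k\le64\cdot2^k\theta^{2k}$ and
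\[
\|r_{[F]}\|\le Y_2\,a_{T-1}\le C_0q\theta^T/\beta\le C_0(2^{1/\epsilon}\theta)^T/\beta .
\]
For $\theta$ small enough in terms of $(\alpha,\beta,\epsilon)$, both runs have $D\le\alpha/3$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollaries \ref{corGen} and \ref{corNorm}}]
In Corollary \ref{corGen}, $w(\cU)\le\sqrt p$ and $\rad(\cB)=1/\rho(M)$. Let $\Gamma$ have the generators of $K$ as its columns. Given $g$ and $y\in\cB$, consider the linear program
\[
\max\{g^\top\Gamma z\mid M\Gamma z=My,\ z\ge0\}.
\]
Its value is at least $g^\top y$. The value is finite because every feasible $z$ has $\Gamma z\in\cB$. Hence there is a basic optimal solution, which has at most $p$ nonzero entries. It follows that $\psi(g)\le\max_I\|\Pi_Ig\|/\rho(M)$, where $\Pi_I$ ranges over the projections onto spans of between one and $p$ generators. There are at most $L^p$ such spans. Gaussian concentration gives $w(\cB)\le(\sqrt p+\sqrt{2p\log L})/\rho(M)$, and \eqref{eqwidth} follows.

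In Corollary \ref{corNorm}, Lemma \ref{lemDist} gives $\cB\subseteq\cV/\rho_{\cU,\cV}(M)$. Fixing a point of largest Euclidean norm in $\cV$, or in $\cU$, shows that $E\|G\|_{\cU,\cV}\ge\max\{w(\cU)\rad(\cV),\,w(\cV)\}$. Again \eqref{eqwidth} follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thmLower}}]
The upper bounds follow from Theorems \ref{thmSize} and \ref{thmPower} and Corollary \ref{corGen}. For the lower bounds, sufficiency and scaling reduce the problem to a single observation with $\sigma=1$. Power functions are continuous in $M$, so a level-$\alpha$ test rejects with probability at most $\alpha$ on all of $\{\rho=0\}$.

Let $\iota=(1-\alpha-\beta)/3$. Suppose that one prior is supported on $\{\rho=0\}$, that another gives mass at least $1-\iota$ to $\{\rho\ge\delta\}$, and that the two marginal laws of the data are within $\iota$ in total variation. Then $\rho^*\ge\delta$, since otherwise $1-\beta-\iota\le\alpha+\iota$. We bound total variation through the $\chi^2$ divergence, using the standard calculations for spiked covariance and sparse mixture models.

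\medskip
\underline{Step 1.} We reduce part i) to smaller systems. Let $p'=p-m$, so that $p'\ge m$ and $p'\ge p/2$. Let $1\le m'\le m$ and $k=m-m'$. Embed a $p'\times m'$ matrix $M'$ in a $p\times m$ matrix $M$ by letting it act on the last $m'$ coordinates. If $k\ge1$, add the $k+1\le m$ rows
\[
\tau y_1\ge0,\ \dots,\ \tau y_k\ge0,\qquad-\tau(y_1+\dots+y_k)\ge0 .
\]
All other rows are zero. The added rows have no nonzero solution in $\R^k$, and $M$ is block diagonal up to ordering. So $\rho(M)=\min\{\rho(M'),\tau c_k\}$ for some $c_k>0$, and $\rho(M)=\rho(M')$ if $k=0$. As $\tau$ is arbitrary, any lower bound for $p'\times m'$ systems applies to $\rho^*$.

For $m'=1$, $\rho(M')=\|(M')_-\|$ is the distance from a Gaussian mean to the orthant. Theorem 3.6 of \citet{BCG}, proved by a total variation bound, states that for $p'\ge42$ and a fixed total error below $8/9$ the separation radius for this problem is at least $c\sqrt{p'}/(\log p')^{3/2}$. Comparing $M'=0$ with $M'=-se_1$ for small $s$ also gives $\rho^*\ge c$, which covers bounded $p$. It remains to prove $\rho^*\ge c(pd)^{1/4}$ for large $p$.

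\medskip
\underline{Step 2.} Let $c_1=(\iota/32)^2$, assume $p'\ge1/c_1$, and take $m'=\min\{m,\lfloor c_1p'\rfloor\}\ge c_1m/2$. Let $G$ be a standard Gaussian $p'\times m'$ matrix with rows $G_i^\top$. The symmetrization and contraction inequalities give
\[
E\sup_{\|y\|=1}\Bigl|\sum_{i=1}^{p'}\bigl((G_i^\top y)_--(2\pi)^{-1/2}\bigr)\Bigr|\le4\sqrt{p'm'}\le\iota p'/8 .
\]
So with probability at least $1-\iota$, we have $\sum_i(G_i^\top y)_-\ge p'/4$ for all unit $y$, and hence $\rho(G)\ge\sqrt{p'}/4$.

Under the alternative take $M'=sG$. Under the null take $M'=sG(I-vv^\top)$, with $v$ uniform on the sphere and independent of $G$. One of $\pm v$ has a nonnegative last coordinate, so $\rho(M')=0$. After division by $\sqrt{1+s^2}$, the observed rows are i.i.d.\ $\mathcal N(0,I)$ in the first case. In the second case, given $v$, they are i.i.d.\ $\mathcal N(0,I-avv^\top)$ with $a=s^2/(1+s^2)$. Let $s^2=c_2\sqrt{m'/p'}$ with $c_2\le1/2$, and let $\tilde v$ be an independent copy of $v$. Then
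\[
1+\chi^2=E\bigl(1-a^2(v^\top\tilde v)^2\bigr)^{-p'/2}\le E\exp\bigl(p'a^2(v^\top\tilde v)^2\bigr)\le(1-2c_2^2)^{-1/2}.
\]
The last step holds because the even moments of $\sqrt{m'}\,v^\top\tilde v$ are at most those of a standard Gaussian. For small $c_2$ the total variation distance is at most $\iota$. Thus $\rho^*\ge s\sqrt{p'}/4\ge c(pd)^{1/4}$.

\medskip
\underline{Step 3.} We prove part ii), where $K=\R^m_+$. Partition the columns into $p$ groups of sizes $n_i\ge m/(2p)$. Let $O$ be a $(p-1)\times p$ matrix whose rows are an orthonormal basis of $\one^\perp$. Under the alternative, every column in group $i$ equals $s(\sqrt p\,Oe_i,\,1)\in\R^p$. If $y\ge0$ has group sums $z\in\R^p$, then
\[
\|My\|^2=s^2p\|Oz\|^2+s^2(\one^\top z)^2=s^2p\|z\|^2\ge s^2p\|y\|^2 .
\]
So $\rho(M)\ge s\sqrt p$. Under the null, choose one column in each group, uniformly and independently, and set its last entry to zero. The chosen columns then sum to zero, so $\rho=0$. Since $p^2\le m^{2/3}$,
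\[
1+\chi^2=\prod_{i=1}^p\Bigl(1+\frac{e^{s^2}-1}{n_i}\Bigr)\le\exp\bigl(2(e^{s^2}-1)m^{-1/3}\bigr).
\]
Take $s^2=\log(1+c_3m^{1/3})$ with $c_3\in(0,1)$ small. Then $\chi^2\le e^{2c_3}-1$, while $s^2\ge c_3\log(1+m^{1/3})\ge(c_3/3)\log m$ by concavity. This gives $\rho^*\ge c\sqrt{p\log d}$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{propHard}}]
\citet{Bri} shows that, unless $\mathrm P=\mathrm{NP}$, the quantity $a=\max\{\|\eta\|\mid\eta\in X\}$ cannot be approximated within any constant factor in polynomial time for rational polytopes $X=\{\eta\mid\tilde H\eta\ge\tilde h\}$. By linear programming we can discard the case $a=0$ and rescale so that $\max_X\|\eta\|_\infty=1$. Then $1\le a\le\sqrt d$. Let
\[
M=\begin{pmatrix}\tau\tilde H&-\tau\tilde h\\0&-1\end{pmatrix},\qquad K_X=\{(\eta,t)\mid\tilde H\eta\ge t\tilde h,\ t\ge0\},\qquad t_0=(1+a^2)^{-1/2}.
\]
The smallest last coordinate of a unit vector in $K_X$ is $t_0$, so $\rho(M)\le t_0\le1$.

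A minimizer $(\eta,t)$ in \eqref{eqrho} therefore has $\|(\tilde H\eta-t\tilde h)_-\|\le1/\tau$. By \citet{Hof}, it lies within $\gamma/\tau$ of $K_X$, where Cramer's rule provides a computable constant $\gamma$ of polynomial bit length. Hence $\rho(M)\ge t\ge t_0-2\gamma/\tau$. With $\tau=4\gamma(d+1)$ we get $t_0/2\le\rho(M)\le t_0$. A constant-factor approximation of $\rho(M)$ thus gives one of $a$.
\end{proof}

\section{Supporting lemmas}

The first lemma is what allows the rounds to share data. The triangle inequality would give the factor $mJ$ in place of $m+J-1$. No stability or continuity of the $\lambda_j$ is assumed.

\begin{lemma}[Cross-fitting inequality]\label{lemCross}
Let $X_0,X_1,\dots,X_J$ be independent. For $j\in[J]$, let $Z_j$ be a $p\times m$ matrix that is a function of $X_j$ and satisfies $E\langle U,Z_j\rangle^2\le\tau^2\|U\|_{\rm F}^2$ for all $U$. Let $\lambda_j\in\R^p$ be a square-integrable function of $(X_i)_{i\ne j}$. Then
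\[
E\Bigl\|\sum_{j=1}^JZ_j^\top\lambda_j\Bigr\|^2\le\tau^2(m+J-1)\sum_{j=1}^JE\|\lambda_j\|^2 .
\]
\end{lemma}

\begin{proof}
Since $\lambda_j$ is independent of $Z_j$,
\[
E\|Z_j^\top\lambda_j\|^2=\sum_{l=1}^mE\langle\lambda_je_l^\top,Z_j\rangle^2\le m\tau^2E\|\lambda_j\|^2 .
\]
In particular, the cross terms are integrable. Fix $i\ne j$, and let $E'$ denote expectation over $(X_i,X_j)$ with the other variables held fixed. Then $(Z_i,\lambda_j)$ is a function of $X_i$, and $(Z_j,\lambda_i)$ is a function of $X_j$. Expanding in coordinates and regrouping the factors gives
\begin{equation}\label{eqswap}
E'\bigl[(Z_i^\top\lambda_i)^\top(Z_j^\top\lambda_j)\bigr]=\sum_{a,c\in[p]}\sum_{l\in[m]}E'[(Z_i)_{al}(\lambda_j)_c]\;E'[(Z_j)_{cl}(\lambda_i)_a].
\end{equation}
For any square-integrable scalar $f$,
\[
\|E'[fZ_i]\|_{\rm F}=\sup_{\|U\|_{\rm F}=1}E'[f\langle U,Z_i\rangle]\le\tau(E'f^2)^{1/2}.
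\]
Taking $f=(\lambda_j)_c$ and summing over $c$ gives
\[
\sum_{a,c,l}\bigl(E'[(Z_i)_{al}(\lambda_j)_c]\bigr)^2\le\tau^2E'\|\lambda_j\|^2 .
\]
The same bound holds with $i$ and $j$ exchanged. Using $xy\le(x^2+y^2)/2$ in each summand, \eqref{eqswap} is at most $\tau^2(E'\|\lambda_i\|^2+E'\|\lambda_j\|^2)/2$. Take expectations, sum over ordered pairs $i\ne j$, and add the diagonal terms.
\end{proof}

The remaining lemmas are standard. We include the arguments in the form needed here.

\begin{lemma}\label{lemDist}
Let $\|\cdot\|_\cV$ be the norm with unit ball $\cV$. Then
\[
\rho_{\cU,\cV}(M)=\min\{\nu(My)\mid y\in K,\ \|y\|_\cV=1\}.
\]
\end{lemma}

\begin{proof}
Fix $y$ with $\|y\|_\cV=1$. If $(M+\Delta)y\in\cC$, then $\nu(My)\le|\Delta y|_*\le\|\Delta\|_{\cU,\cV}$. Equality holds for $\Delta=(c-My)f^\top$, where $c\in\cC$ attains $\nu(My)$ and $f$ has dual norm one with $f^\top y=1$. The system $M+\Delta$ is solvable if and only if $(M+\Delta)y\in\cC$ for some $y\in K$ with positive last coordinate. Such vectors are dense in $K$ because $\cP$ is nonempty.
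\end{proof}

\begin{lemma}\label{lemDual}
Let $Y\in\R^{p\times m}$, $r\in\R^m$ and $t\ge0$. If $r^\top y\le t\,\nu(Yy)$ for all $y\in K$, then some $\lambda\in\cC^*$ with $|\lambda|\le t$ satisfies $r+Y^\top\lambda\in K^\circ$.
\end{lemma}

\begin{proof}
The hypothesis says that
\[
\max_{y\in K,\ \|y\|\le1}\ \min_{\lambda\in\cC^*,\ |\lambda|\le t}y^\top(r+Y^\top\lambda)\le0 .
\]
Both sets are convex and compact, so the maximum and the minimum may be exchanged.
\end{proof}

\begin{lemma}\label{lemSG}
Let $Z$ be an $a\times b$ random matrix with $E\exp\langle U,Z\rangle\le\exp(\tau^2\|U\|_{\rm F}^2/2)$ for all $U$. Then $E\|Z\|^2\le C_0\tau^2(a+b)$. For nonempty bounded sets $X\subseteq\R^a$ and $Y\subseteq\R^b$,
\[
E\sup_{x\in X,\ y\in Y}x^\top Zy\le C_0\tau\bigl(w(X)\rad(Y)+w(Y)\rad(X)\bigr).
\]
\end{lemma}

\begin{proof}
A union bound over $1/4$-nets of the two unit spheres gives $P(\|Z\|>2t)\le9^{a+b}e^{-t^2/(2\tau^2)}$, and integration yields the first claim. For the second, the increments of $x^\top Zy$ are sub-Gaussian with parameter at most $\tau(\|x-x'\|\rad(Y)+\|y-y'\|\rad(X))$. This is at most $\sqrt2\tau$ times the $L^2$ increment of the process $\rad(Y)\,g_1^\top x+\rad(X)\,g_2^\top y$, where $g_1$ and $g_2$ are independent standard Gaussian vectors. Talagrand's comparison inequality states that a centered process whose sub-Gaussian increments are dominated by those of a Gaussian process has expected supremum at most an absolute constant times that of the Gaussian process \citep[Sections 8.6 and 8.7]{Ver}. The claim follows.
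\end{proof}

\end{document}
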